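\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{Symmetry Breaking and a Sharp Noise Threshold for Benign Overfitting in Maximum Margin Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

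\begin{abstract}
We determine how much label noise a maximum margin two-layer (leaky) ReLU network can interpolate benignly on a two-cluster mixture with a strong signal. On these data the linear maximum margin classifier tolerates every flip rate $\eta<1/2$. We show that for a network with slope $\gamma$ and both layers trained, the threshold is exactly $(1+\gamma^2)/4$. In the isotropic model with $p\gg n^2$ and $\|\bs\mu\|^2\gg p/\sqrt n$, every maximum margin ReLU network has asymptotic margin $1$ at one cluster center and $1-4\eta$ at the other. Its test error therefore jumps from $0$ to $1/2$ at $\eta=1/4$. The cause is spontaneous symmetry breaking: the limiting margin problem has a continuum of solutions, and fluctuations of the label counts select an extreme one. We find the limit law of this selection for every $\gamma$, and the corresponding threshold when the second layer is fixed. For $p/n\ll\|\bs\mu\|^2\ll p/\sqrt n$ the symmetry is preserved and every $\eta<1/2$ is tolerated. Thus a stronger signal, or a larger sample, can turn benign overfitting into catastrophic overfitting.
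\end{abstract}

\section{Introduction}

A classifier overfits benignly if it fits every training label, including the corrupted ones, and still predicts almost optimally. Following the analysis of linear regression by \citet{BLLT}, the standard model for this phenomenon in classification has been a mixture of two clusters centered at $\pm\bs\mu$ in high dimension, with a fraction $\eta$ of the labels flipped. The standard explanation has two steps. Training with an exponential type loss favors a large margin, and on such data a large margin leads to a small test error.

Both steps are theorems for linear classifiers \citep{Soudry,CL,HVZ}. For two-layer leaky ReLU networks, the most precise results show that the trained network has a linear decision boundary and then argue as in the linear case \citep{FVBS,Hashimoto}. In this way \citet{Hashimoto} found a transition between a weak signal regime and a strong signal regime at $n\|\bs\mu\|^2\asymp\Tr(\Sigma)$, where $\Sigma$ is the covariance of a cluster. That work assumes clean labels. It anticipates that label noise changes the strong signal regime substantially, and leaves the question open.

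We answer this question for the networks that maximize the margin, and find that the second step of the explanation can fail. When both layers are trained, overfitting is benign for $\eta<(1+\gamma^2)/4$. Above this rate, and once $\sqrt n\|\bs\mu\|^2\gg\Tr(\Sigma)$, there is a probability bounded away from zero that every maximum margin network assigns the same label to almost all test points. For ReLU this probability tends to one. The failure occurs although the classes are balanced, the label noise is symmetric, and the linear maximum margin classifier has vanishing error on the same sample.

The proof solves the nonconvex margin problem asymptotically. A neuron can serve one cluster or one label, and to leading order the two choices are equally efficient. The tie is broken by one of two small terms. The cost of representing the signal favors a symmetric network. The sampling error in the label counts favors a network that is as asymmetric as possible. Their competition produces a second phase transition, at $\sqrt n\|\bs\mu\|^2\asymp\Tr(\Sigma)$, inside the strong signal regime.

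\section{Related Work}

\paragraph{Benign overfitting with label noise.}
\citet{CL} treated the linear maximum margin classifier on noisy mixtures with a weak signal. \citet{HVZ} covered strong signals and every $\eta<1/2$. For two-layer networks, \citet{FCB}, \citet{XuGu} and \citet{FVBS} proved benign overfitting on nearly orthogonal data, which excludes a strong signal. \citet{George} analyzed ReLU networks under the hinge loss with a small proportion of flipped labels.

Closest to our positive results is \citet{Karhadkar}. They allow a strong signal and $p\gtrsim n$, and show that approximate margin maximizers are benign when the flip rate is below a small unspecified constant. \citet{KYS} proved a result of the same kind for a constant target function. They also showed that networks without biases can overfit catastrophically on that target, which no homogeneous linear classifier can represent. To our knowledge, the noise tolerance of maximum margin networks on the two-cluster mixture was not known, nor was it known to be less than $1/2$.

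\paragraph{Margin maximization in neural networks.}
After the training data are fitted, gradient flow on a homogeneous network converges in direction to a KKT point of the margin problem \citep{LyuLi,JT20}. For gradient descent with nonsmooth activations, see \citet{SS} and \citet{Hashimoto}. A KKT point need not be a global solution \citep{VSS}. Global solutions arise as limits of the minimizers of the logistic loss when weight decay vanishes \citep{Wei}, and, under regularity and convergence assumptions, as limits of gradient flow at infinite width \citep{ChizatBach}. \citet{LLWA} showed that global solutions are linear when a linearly separable \emph{sample} is invariant under $(\bs x,y)\mapsto(-\bs x,-y)$. Our results show that invariance of the \emph{distribution} is not enough.

We use three ideas from earlier work. A two-layer network can be viewed as a distribution over neurons \citep{Bach,ChizatBach}. Maximum margin networks can be identified through a dual certificate \citep{Morwani}. Nearly orthogonal noise vectors act as slack variables with a quadratic cost \citep{Shamir}. Table~\ref{tab} places our results among the existing ones.

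\begin{table}[ht]
\caption{Flip rates for which benign overfitting is established in the strong signal regime.}\label{tab}
\begin{center}\small
\begin{tabular}{l|l|l|l}
 & Classifier & Flip rate & Sharp\\ \hline
\citet{HVZ} & linear, maximum margin & $\eta<1/2$ & yes\\
\citet{Hashimoto} & network, gradient descent & $\eta=0$ & --\\
\citet{Karhadkar} & network, approximate maximum margin & small constant & --\\
This paper & network, maximum margin, both layers & $\eta<(1+\gamma^2)/4$ & yes\\
This paper & network, maximum margin, first layer & $\eta<\eta^*$ in \eqref{eq:threshold}$^\dagger$ & yes\\ \hline
\multicolumn{4}{l}{\footnotesize $^\dagger$ For $\sqrt n\|\bs\mu\|^2\gg\Tr(\Sigma)$.}
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}

Let $\phi(v)=\max\{v,\gamma v\}$ with $\gamma\in[0,1)$, and let
\[
f(\bs x)=\sum_{j=1}^m a_j\phi(\langle\bs x,\bs w_j\rangle),\qquad W=(\bs w_1,\dots,\bs w_m)\in\R^{p\times m}.
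\]
Throughout, $\gamma$ and $\eta\in(0,1/2)$ are fixed, $n\to\infty$, and $p,m,\bs\mu,\Sigma$ may depend on $n$. We write $u_n\ll v_n$ for $u_n/v_n\to0$. A network is \emph{feasible} if $y_if(\bs x_i)\ge1$ for $i=1,\dots,n$. A \emph{maximum margin network} $\hat f$ is any global solution of one of the following problems.
\begin{itemize}
\item[(T)] \emph{Trained second layer.} Minimize $\|\bs a\|^2+\|W\|_F^2$ over feasible networks. We assume $m\ge6$, and $m\ge n+2$ if $\gamma>1-2\eta$.
\item[(F)] \emph{Fixed second layer.} Fix $a_j=\pm1/\sqrt m$ and minimize $\|W\|_F^2$ over feasible networks. We assume that $\gamma>0$, that $m\to\infty$ at any rate, and that the fraction $q_+$ of positive $a_j$ tends to $1/2$.
\end{itemize}
The architecture in (F) is that of \citet{FVBS} and \citet{Hashimoto}. The data follow the mixture models of the latter paper, with label noise added.
\begin{itemize}
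\item[(M)] The triples $(\bs x_i,s_i,y_i)$ are i.i.d.\ copies of $(\bs x,s,y)$. The clean label $s$ is uniform on $\{\pm1\}$, and $\bs x=s\bs\mu+\bs z$ with $\bs z$ independent of $s$. Independently of $(s,\bs z)$, the observed label is $y=-s$ with probability $\eta$, and $y=s$ otherwise.
\end{itemize}
In the two special cases below, $\bs z=\Sigma^{1/2}\bs\xi$, where $\bs\xi$ has independent entries with mean zero and variance one, and $K$ is a constant.
\begin{itemize}
\item[(sG)] $\|\xi_j\|_{\psi_2}\le K$ for all $j$, where $\|\xi\|_{\psi_2}=\inf\{u>0:\E e^{\xi^2/u^2}\le2\}$.
\item[(PM)] $\E\xi_j^4\le K$ for all $j$.
\end{itemize}
For a vector, $\|\bs z\|_{\psi_2}$ is the supremum of $\|\langle\bs u,\bs z\rangle\|_{\psi_2}$ over unit vectors $\bs u$.

The clean test error is $\Err(f)=\P(sf(\bs x)\le0)$ for a fresh pair $(\bs x,s)$. Overfitting is \emph{benign} if $\Err(\hat f)=o(1)$. We say that $\hat f$ \emph{collapses} if it gives the same label to all test points outside a set of probability $o(1)$. In that case $\Err(\hat f)\to1/2$, which is catastrophic overfitting in the terminology of \citet{Mallinar}.

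\section{Symmetry Breaking in Maximum Margin Networks}\label{sec:structure}

The results of this section are deterministic. Consider a sequence of samples with $\bs x_i=s_i\bs\mu+\bs z_i$. Let $I_1,I_2,I_3,I_4$ be the sets of indices on which $(s_i,y_i)$ equals $(1,1)$, $(1,-1)$, $(-1,-1)$ and $(-1,1)$, respectively. Thus $I_2$ and $I_4$ carry the flipped labels. Put
\[
\hat\pi_k=|I_k|/n,\qquad \bs\pi=\tfrac12(1-\eta,\ \eta,\ 1-\eta,\ \eta).
\]
For a scale $R>0$, let $U$ be the matrix with rows $\bs z_1/\sqrt R,\dots,\bs z_n/\sqrt R,\ \bs\mu/\|\bs\mu\|$, and let $\Gamma=UU^\top$.

\begin{asmp}[Strong Signal]\label{as:1} $\kappa:=R/(n\|\bs\mu\|^2)\to0$.\end{asmp}
\begin{asmp}[Near Orthogonality]\label{as:2} $\eps:=\|\Gamma-I_{n+1}\|\to0$ in spectral norm.\end{asmp}
\begin{asmp}[Near Symmetry]\label{as:3} $\delta:=\|\hat{\bs\pi}-\bs\pi\|\to0$.\end{asmp}

Assumption~\ref{as:2} concerns only the noise vectors and the direction of $\bs\mu$. The inputs $\bs x_i$ themselves may be almost parallel. The parameter $\kappa$ is the price of using the signal, relative to the price of memorizing the whole sample.

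We measure the asymmetry of a network by its \emph{offset} $\hat b=\frac12\{\hat f(\bs\mu)+\hat f(-\bs\mu)\}$, which vanishes for a linear function. Its limit is described by a polygon. Let
\[
H(A,G)=(1+\gamma)A-(1-2\eta)G,\qquad
N(A,G)=\begin{cases}1-|A|&\text{in (T)},\\ 1-\max\{|A|,|G|\}&\text{in (F)},\end{cases}
\]
\begin{equation}\label{eq:polygon}
\cP=\{(A,G)\in\R^2:\ |G|\le N(A,G),\ \ |H(A,G)|\le\gamma N(A,G)\}.
\end{equation}
This is a convex polygon, symmetric about the origin. It reduces to a segment when $\gamma=0$. For $\bs d\in\R^4$, define the linear function
\[
\ell_{\bs d}(A,G)=\eta^2(d_1-d_3)(A+G)+(1-\eta)^2(d_2-d_4)(A-G).
\]
Finally, set
\[
\omega=\frac{4\eta(1-\eta)}{1+\gamma^2},\qquad b_*=2\eta\,\frac{1-\gamma^2}{1+\gamma^2},
\]
and attach to each vertex $V=(A,G)$ of $\cP$ the number
\[
b(V)=\begin{cases}\mp b_*&\text{if }V=(0,\pm1),\\ -(1-\gamma)\,\omega\, G&\text{otherwise.}\end{cases}
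\]

\begin{thm}[Offset of Maximum Margin Networks]\label{thm:offset}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold. In both (T) and (F), maximum margin networks exist for large $n$, and every sequence of them satisfies
\begin{equation}\label{eq:centers}
\hat f(\pm\bs\mu)=\hat b\pm(1-2\eta)+o(1).
\end{equation}
Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|\hat b|\le b_*+o(1)$.
\item If $\eps+\delta\ll\kappa$, then $\hat b\to0$.
\item Suppose that $\eps+\kappa\ll\delta$, that $(\hat{\bs\pi}-\bs\pi)/\delta\to\bs d$, and that $\ell_{\bs d}$ has a unique minimizer $V$ on $\cP$. If $V=(0,\pm1)$, suppose also that $\sqrt n\,\eps\to0$. Then $\hat b\to b(V)$.
\end{enumerate}
\end{thm}

In (iii), an asymmetry of the sample that tends to zero produces an offset of order one. The proof is in Appendix~\ref{app:offset}.

With a fixed second layer, these networks are attracting limits of gradient descent. Consider the iteration
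\[
W^{(t+1)}=W^{(t)}-\alpha\nabla\mathcal L(W^{(t)}),\qquad \mathcal L(W)=\sum_{i=1}^ne^{-y_if(\bs x_i)},
\]
with any value $\phi'(0)\in[\gamma,1]$.

\begin{thm}[Directional Convergence]\label{thm:gd}
Let $\hat W$ solve (F) for some sample, and let $\alpha>0$. There is a nonempty open set of initializations from which $\mathcal L(W^{(t)})\to0$ and $W^{(t)}/\|W^{(t)}\|_F\to\hat W/\|\hat W\|_F$.
\end{thm}

Hence, whenever a maximum margin network collapses, no guarantee of benign overfitting for gradient descent can hold for almost every initialization. The proof is in Appendix~\ref{app:gd}.

\section{Classification Error of Maximum Margin Networks}

The test error is decided by whether $|\hat b|$ is smaller or larger than $1-2\eta$. For $u>0$, let
\[
\mathcal R(u)=\min\left\{\frac{3n\|\E\bs z\bs z^\top\|}{u^2R},\ \ 2\exp\left(-\frac{u^2R}{3n\|\bs z\|_{\psi_2}^2}\right)\right\}.
\]

\begin{thm}[Classification Error Bounds]\label{thm:error}
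Suppose the training samples satisfy Assumptions~\ref{as:1}--\ref{as:3} and the test point follows (M). Fix $u>0$. For all large $n$:
\begin{enumerate}[label=(\roman*)]
\item If $|\hat b|\le1-2\eta-2u$, then $\Err(\hat f)\le\mathcal R(u)$.
\item If $|\hat b|\ge1-2\eta+2u$, then $\P(\hat b\hat f(\bs x)\le0)\le\mathcal R(u)$, and hence $|\Err(\hat f)-\frac12|\le\mathcal R(u)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:prob}. Comparing the largest value of $|b(V)|$ with $1-2\eta$ leads to the thresholds
\begin{equation}\label{eq:threshold}
\eta^*=\frac{1+\gamma^2}{4}\ \ \text{in (T)},\qquad\quad
\eta^*=\frac1{1+\bar\gamma+\sqrt{1+\bar\gamma^2}}\ \ \text{in (F)},\quad\text{where }\bar\gamma=\frac{1-\gamma}{1+\gamma^2}.
\end{equation}
Both are less than $1/2$ and tend to the linear value $1/2$ as $\gamma\to1$. As $\gamma\to0$ they tend to $1/4$ and $1-1/\sqrt2$, respectively.

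\section{Benign and Catastrophic Overfitting on Mixture Models}

Let $r(\Sigma)=\Tr(\Sigma)/\|\Sigma\|$. Put $e_n=\sqrt{n/r(\Sigma)}$ under (sG), and $e_n=n/\sqrt{r(\Sigma)}$ under (PM). Let $V_\infty$ be the almost surely unique minimizer on $\cP$ of
\begin{equation}\label{eq:gauss}
\eta^{3/2}g_1\,(A+G)+(1-\eta)^{3/2}g_2\,(A-G),
\end{equation}
where $g_1,g_2$ are independent standard normal variables.

\begin{thm}\label{thm:main}
Consider (sG) or (PM), with $n\|\bs\mu\|^2\gg\Tr(\Sigma)$ and $e_n\to0$. Consider either (T) or (F).
\begin{enumerate}[label=(\roman*)]
\item If $\eta<(1+\gamma^2)/4$, then with probability $1-o(1)$ every maximum margin network overfits benignly.
\item If $\sqrt n\,e_n\to0$ and $\sqrt n\|\bs\mu\|^2\ll\Tr(\Sigma)$, the same holds for every $\eta<1/2$.
\item If $\sqrt n\,e_n\to0$ and $\sqrt n\|\bs\mu\|^2\gg\Tr(\Sigma)$, then $\hat b$ converges in distribution to $b(V_\infty)$, and $\eta^*$ is a sharp threshold:
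\begin{enumerate}[label=(\alph*)]
\item If $\eta<\eta^*$, then with probability $1-o(1)$ every maximum margin network overfits benignly.
\item If $\eta>\eta^*$, then with probability at least $P^*-o(1)$ every maximum margin network collapses, where $P^*=\P(|b(V_\infty)|>1-2\eta)>0$. We have $P^*=1$ if $\gamma=0$. For each $\gamma>0$, we have $P^*=1$ if $\eta$ is close enough to $1/2$.
\end{enumerate}
\end{enumerate}
In the benign cases, $\Err(\hat f)\le2e^{-c\,r(\Sigma)/n}$ under (sG) and $\Err(\hat f)\le n/(c\,r(\Sigma))$ under (PM), where $c>0$ depends only on $\gamma,\eta,K$.
\end{thm}

For ReLU the statement is explicit.

\begin{cor}\label{cor:relu}
Consider (sG) with $\Sigma=I_p$, $p\gg n^2$ and $\|\bs\mu\|^2\gg p/\sqrt n$. Consider (T) with $\gamma=0$ and any width $m\ge6$. Let $\hat s\bs\mu$ be the center of the cluster that has the larger fraction of flipped training labels. Then, in probability,
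\[
\hat s\hat f(\hat s\bs\mu)\to1-4\eta,\qquad -\hat s\hat f(-\hat s\bs\mu)\to1,\qquad
\Err(\hat f)\to\begin{cases}0&\text{if }\eta<1/4,\\ 1/2&\text{if }\eta>1/4.\end{cases}
\]
\end{cor}

More data can therefore be harmful. Take $\eta>1/4$ and $p^{3/4}\ll\|\bs\mu\|^2\ll p$ in this model. The maximum margin ReLU network is benign for $p/\|\bs\mu\|^2\ll n\ll p^2/\|\bs\mu\|^4$, and it collapses for $p^2/\|\bs\mu\|^4\ll n\ll\sqrt p$.

The conditions $p\gg n^2$ and $\|\bs\mu\|^2\gg p/\sqrt n$ enter because the only asymmetry in (M) is sampling error, of order $n^{-1/2}$. A vanishing asymmetry in the model itself produces the same behavior under the weaker conditions of Theorem~\ref{thm:main}(i).

\begin{thm}\label{thm:tilt}
Consider (T) with $\gamma=0$, and (sG) or (PM) with $n\|\bs\mu\|^2\gg\Tr(\Sigma)$ and $e_n\to0$. Modify the model so that the label $s$ is flipped with probability $\eta+sh_n$, where
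\[
n^{-1/2}+e_n+\Tr(\Sigma)/(n\|\bs\mu\|^2)\ \ll\ h_n\ \ll\ 1 .
\]
Then $\hat f(\bs\mu)\to1-4\eta$ and $\hat f(-\bs\mu)\to-1$ in probability. In particular, if $\eta>1/4$, every maximum margin network collapses with probability $1-o(1)$.
\end{thm}

The results of this section are proved in Appendix~\ref{app:prob}.

\section{Proof Sketch}

We describe the argument for ReLU with both layers trained.

\paragraph{Proof sketch of Theorem~\ref{thm:offset}.}
By near orthogonality, a neuron can choose its response $\beta$ to $\bs\mu$ and its responses to the vectors $y_i\bs z_i$ separately. The first costs $\kappa\beta^2$, which is almost nothing. The others cost their mean square. A sum of squares identity (Lemma~\ref{lem:sos}) shows that, to leading order, an optimal network uses only two kinds of neurons. A \emph{specialist} is active on the training points of one cluster, whatever their labels. A \emph{generalist} is active on the training points with one label, whatever their cluster. Each of them memorizes one clean group, with response $4\eta$, and one flipped group, with response $4(1-\eta)$. They therefore have the same cost.

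Let $A$ be the difference between the masses of the specialists for the two clusters. Let $G$ be the difference between the masses of the generalists for the two labels. The pairs $(A,G)$ compatible with the margin constraints fill out $\cP$. The neurons that memorize the clean points near $\bs\mu$ have mass $(1+A+G)/2$. These points have margin one, and a test point receives no contribution from memorization. Hence
\[
\hat f(\bs\mu)\approx1-4\eta\cdot\tfrac12(1+A+G).
\]
Along the segment $\cP$, this value runs from $1$ to $1-4\eta$.

The next terms of the cost are $\kappa\E\beta^2$ and a multiple of $\delta\,\ell_{\bs d}(A,G)$. The first is minimized by a symmetric network. The second is linear, so it is minimized at a vertex. The larger of $\kappa$ and $\delta$ decides the outcome.

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
For i.i.d.\ data, $\delta$ is of order $n^{-1/2}$, and $\kappa\asymp n^{-1/2}$ exactly when $\sqrt n\|\bs\mu\|^2\asymp\Tr(\Sigma)$. The central limit theorem turns $\ell_{\bs d}$ into \eqref{eq:gauss}. The norm of $\hat f$ is small enough that $\hat f(s\bs\mu+\bs z)\approx\hat f(s\bs\mu)$ for a fresh $\bs z$.

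\section{Discussion}

On a noisy mixture with a strong signal, maximizing the margin of a two-layer network can destroy the benign overfitting that a linear classifier enjoys. We mention two questions that remain open.

Our results concern global solutions of the margin problem. With a fixed second layer, gradient descent reaches them from an open set of initializations, but we do not show that it does so from a typical random one. The advantage of a collapsed network is also small. In the setting of Corollary~\ref{cor:relu}, the construction in Appendix~\ref{app:offset} gives a benign network whose norm is within a factor $1+O_\P(n^{-1/2})$ of the optimum. For $\eta>1/4$, an explanation of benign overfitting must therefore use more about the training algorithm than the near optimality of its margin.

For the exactly symmetric model and $\eta>(1+\gamma^2)/4$, we do not determine the behavior when $n\ll p\lesssim n^2$, or in the critical window $\sqrt n\|\bs\mu\|^2\asymp\Tr(\Sigma)$.

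\appendix

\section{Comparison with Earlier Results}

\textbf{Networks with clean labels.} The limit found by \citet{Hashimoto} has two distinct neurons and a linear decision boundary through the origin. Such a network cannot give the same label to $\bs\mu$ and $-\bs\mu$. Theorem~\ref{thm:main}(iii) shows that this description does not extend to maximum margin networks under label noise. For isotropic sub-Gaussian noise, the strong signal result of that paper requires $p\gtrsim n^{5/4}\|\bs\mu\|^{3/2}\gtrsim n^2$. Theorem~\ref{thm:main} requires $p\gg n$ in part (i) and $p\gg n^2$ in the other parts, and puts no upper bound on $\|\bs\mu\|$.

\textbf{Approximate margin maximization.} \citet{Karhadkar} allow the norm to exceed the optimum by a constant factor, and need a correspondingly small flip rate. Our proof of Theorem~\ref{thm:main}(i) applies to every feasible network whose norm is within a factor $1+o(1)$ of the optimum. In (T) it gives the exact tolerance of this class.

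\textbf{Linear classifiers.} Benign overfitting of the linear maximum margin classifier $\bs w$ with a strong signal is due to \citet{HVZ}. We check that it holds under our assumptions. Let $\beta=\langle\bs w,\bs\mu\rangle$ and $F(\beta)=(1-\eta)(1-\beta)_+^2+\eta(1+\beta)_+^2$. The constraints force $\langle\bs w,y_i\bs z_i\rangle\ge1-s_iy_i\beta$. Since $\|U\bs w\|^2\le(1+\eps)\|\bs w\|^2$, we get $(R/n)\|\bs w\|^2\ge(1-o(1))F(\beta)$. Solving all constraints with equality at $\beta=1-2\eta$ gives $(R/n)\|\bs w\|^2\le F(1-2\eta)+o(1)$. The convex function $F$ has the unique minimizer $1-2\eta$, so $\beta\to1-2\eta$. By Chebyshev's inequality the test error is $O(n/r(\Sigma))$ for every $\eta<1/2$.

\section{Proof of Theorem~\ref{thm:offset}}\label{app:offset}

In this appendix the sample is fixed. The symbols $\E$ and $\P$ refer to a randomly chosen neuron and randomly chosen training indices. We write $v^\pm=\max\{\pm v,0\}$.

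\subsection{Reduction to profiles}

For $\tau=\pm1$, put $\psi_\tau(v)=\tau\phi(\tau v)$. Then $\psi_1(v)=\max\{v,\gamma v\}$ is convex, $\psi_{-1}(v)=\min\{v,\gamma v\}$ is concave, and both have slopes in $[\gamma,1]$.

In (T), replacing $(\bs a,W)$ by $(\bs a/u,uW)$ with $u>0$ leaves $f$ unchanged. The minimum of the objective over $u$ is $2\|\bs a\|\|W\|_F$. After rescaling, a solution of (T) therefore minimizes $\|W\|_F$ among feasible networks with $\|\bs a\|=1$. We use this normalization from now on; in (F) it holds automatically. Let $\hat\cC=(R/n)\|\hat W\|_F^2$.

Draw $j$ with probability $a_j^2$, and put $\tau=\mathrm{sign}(a_j)$ and $\bs\theta=\bs w_j/a_j$. A solution has $\bs w_j=\bs 0$ whenever $a_j=0$, so
\[
y\hat f(\bs x)=\E\,\psi_{\tau y}(\langle\bs\theta,y\bs x\rangle)\quad(y=\pm1),\qquad \|\hat W\|_F^2=\E\|\bs\theta\|^2 .
\]
Let $\bar{\bs y}=(1,-1,-1,1)$ and $\bs\sigma=(1,-1,1,-1)$. For $i\in I_k$ we have $y_i=\bar y_k$ and $y_i\bs x_i=\sigma_k\bs\mu+y_i\bs z_i$.

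A \emph{profile} is a square integrable random vector $(\tau,\beta,\bs c)\in\{\pm1\}\times\R\times\R^4$. For a profile, define
\[
v_k=\sigma_k\beta+c_k,\qquad M_k=\E\,\psi_{\tau\bar y_k}(v_k),\qquad E_k=\E c_k^2,\qquad \cC=\kappa\E\beta^2+\sum_{k=1}^4\hat\pi_kE_k .
\]
The \emph{profile of $\hat f$} has $\beta=\langle\bs\theta,\bs\mu\rangle$ and $c_k=\langle\bs\theta,y_{i_k}\bs z_{i_k}\rangle$, where $i_k$ is uniform on $I_k$ and $j,i_1,\dots,i_4$ are independent. Its $M_k$ is the average margin on $I_k$. We have
\[
\frac Rn\|U\bs\theta\|^2=\kappa\beta^2+\frac1n\sum_{i=1}^n\langle\bs\theta,\bs z_i\rangle^2,\qquad \|U\bs\theta\|^2\le(1+\eps)\|\bs\theta\|^2 .
\]
Therefore the profile of $\hat f$ satisfies
\begin{equation}\label{eq:lower}
M_k\ge1\quad(k=1,\dots,4),\qquad \cC\le(1+\eps)\hat\cC .
\end{equation}

Conversely, call a finitely supported profile \emph{realizable} in (T) if it has at most $m$ atoms. Call it realizable in (F) if its masses are multiples of $1/m$ and $\P(\tau=1)=q_+$. For each $\bs u\in\R^{n+1}$, the vector $\bs\theta=U^\top\Gamma^{-1}\bs u$ satisfies $U\bs\theta=\bs u$ and $(1-\eps)\|\bs\theta\|^2\le\|\bs u\|^2$. We can thus turn each atom into a neuron with $\langle\bs\theta,\bs\mu\rangle=\beta$ and $\langle\bs\theta,y_i\bs z_i\rangle=c_k$ for all $i\in I_k$. If all $M_k\ge1$, the resulting network is feasible. A maximum margin network then exists by compactness, and
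\begin{equation}\label{eq:upper}
(1-\eps)\hat\cC\le\cC\qquad\text{for every realizable profile with all }M_k\ge1 .
\end{equation}

\subsection{The limiting problem}

Put
\[
L=\frac4{1+\gamma^2},\qquad\lambda_1=\lambda_3=\eta L,\qquad\lambda_2=\lambda_4=(1-\eta)L,
\]
so that $2\pi_k\lambda_k=\omega$ for every $k$. We assign a slope vector $\bs\zeta\in\{\gamma,1\}^4$ to each point $(\tau,\beta,\bs c)$. For the two indices with $\bar y_k=\tau$, let $\zeta_k=1$ if $v_k\ge0$ and $\zeta_k=\gamma$ otherwise. These indices are $1,4$ when $\tau=1$, and $2,3$ when $\tau=-1$. The two values select exactly one row of the following table. That row gives the \emph{type} of the point and its other two slopes.
\begin{center}
\begin{tabular}{l|c|c|c}
Type & $\bs\zeta$ if $\tau=1$ & $\bs\zeta$ if $\tau=-1$ & Interval\\ \hline
clean specialist & $(1,1,\gamma,\gamma)$ & $(\gamma,\gamma,1,1)$ & $[\lambda_2,\infty)$\\
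noisy specialist & $(\gamma,\gamma,1,1)$ & $(1,1,\gamma,\gamma)$ & $(-\infty,-\lambda_1]$\\
generalist & $(1,\gamma,\gamma,1)$ & $(\gamma,1,1,\gamma)$ & $[-\gamma\lambda_1,\gamma\lambda_2]$\\
idle & $(\gamma,\gamma,\gamma,\gamma)$ & $(\gamma,\gamma,\gamma,\gamma)$ & --
\end{tabular}
\end{center}
The table is invariant under the \emph{mirror symmetry}, which changes the sign of $\tau$ and exchanges the indices $1\leftrightarrow3$ and $2\leftrightarrow4$.

Let $D_k=\zeta_kv_k-\psi_{\tau\bar y_k}(v_k)$. If $\bar y_k=\tau$, then $D_k=0$. Otherwise
\begin{equation}\label{eq:D}
D_k=(1-\gamma)v_k^+\ \text{ if }\zeta_k=1,\qquad D_k=(1-\gamma)v_k^-\ \text{ if }\zeta_k=\gamma .
\end{equation}

\begin{lemm}\label{lem:sos}
Every profile satisfies
\[
\sum_k\pi_kE_k-2\omega=\omega\sum_k(M_k-1)+\E\sum_k\big\{\pi_k(c_k-\lambda_k\zeta_k)^2+\omega D_k\big\}+2\omega\frac{1-\gamma^2}{1+\gamma^2}\,\P(\mathrm{idle}).
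\]
\end{lemm}
\begin{proof}
Expand the square:
\[
\pi_kc_k^2=\pi_k(c_k-\lambda_k\zeta_k)^2+\omega\zeta_kc_k-\tfrac\omega2\lambda_k\zeta_k^2 .
\]
Every vector in the table has $\sum_k\sigma_k\zeta_k=0$. Hence $\sum_k\zeta_kc_k=\sum_k\zeta_kv_k$, which has mean $\sum_k(M_k+\E D_k)$. At a point that is not idle, $\{\zeta_1,\zeta_3\}=\{\zeta_2,\zeta_4\}=\{\gamma,1\}$, so $\sum_k\lambda_k\zeta_k^2=(1+\gamma^2)L=4$. At an idle point this sum is $8\gamma^2/(1+\gamma^2)$. Sum over $k$ and take expectations.
\end{proof}

Let $\cB$ be the union of the three disjoint closed intervals in the table. Given $(\tau,\beta)$ with $\beta\in\cB$, take $\bs\zeta$ from the row whose interval contains $\beta$, and put $c_k=\lambda_k\zeta_k$. The signs of $v_k=\sigma_k\beta+\lambda_k\zeta_k$ show that this point has the type of that row, and that all $D_k$ vanish. A profile supported on such points is called \emph{pure}. It is called \emph{optimal} if in addition $M_k=1$ for all $k$. By Lemma~\ref{lem:sos}, an optimal profile has $\sum_k\pi_kE_k=2\omega$.

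For a pure profile, let $\cG$ be the event of being a generalist, and define
\begin{gather*}
S_+=\P(\bs\zeta=(1,1,\gamma,\gamma)),\qquad S_-=\P(\bs\zeta=(\gamma,\gamma,1,1)),\qquad G_\pm=\P(\cG,\ \tau=\pm1),\\
A=S_+-S_-,\qquad G=G_+-G_- .
\end{gather*}
We call $(A,G)$ the \emph{coordinates} of the profile. On $\cG$, put
\[
t=2\beta/L-\gamma(1-2\eta),\qquad \Lambda(\beta)=(1-\gamma)\{(1+\gamma)\omega-\eta\beta^+-(1-\eta)\beta^-\}.
\]
As $\beta$ runs over $[-\gamma\lambda_1,\gamma\lambda_2]$, the variable $t$ runs over $[-\gamma,\gamma]$. At both endpoints $\Lambda=(1-\gamma)\omega$.

\begin{lemm}\label{lem:ident}
Every pure profile satisfies
\begin{align}
M_1+M_2+M_3+M_4&=4,\label{eq:a}\\
M_1-M_2+M_3-M_4&=2(1+\gamma)\E\beta-4(1-2\eta),\label{eq:b}\\
M_1+M_2-M_3-M_4&=(1-\gamma)L\,\{H(A,G)+\E[\tau t;\cG]\},\label{eq:c}\\
(1-\eta)M_1-\eta M_2&=\E\psi_\tau(\beta)+\E[\tau\Lambda(\beta);\cG],\label{eq:d}\\
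\textstyle\sum_kd_kE_k&=\textstyle\frac{1+\gamma^2}2\sum_kd_k\lambda_k^2+\frac{1-\gamma^2}2L^2\,\ell_{\bs d}(A,G)\qquad(\bs d\in\R^4).\label{eq:e}
\end{align}
\end{lemm}
\begin{proof}
We have $M_k=\E m_k$ with $m_k=\sigma_k\zeta_k\beta+\lambda_k\zeta_k^2$. The relation $\{\zeta_1,\zeta_3\}=\{\zeta_2,\zeta_4\}=\{\gamma,1\}$ gives \eqref{eq:a} and \eqref{eq:b}.

For a specialist counted in $S_\pm$, the quantity $m_1+m_2-m_3-m_4$ equals $\pm(1-\gamma^2)L$. For a generalist it equals
\[
\tau\{2(1-\gamma)\beta-(1-\gamma^2)(1-2\eta)L\}=\tau(1-\gamma)L\{t-(1-2\eta)\}.
\]
This proves \eqref{eq:c}. Next,
\[
(1-\eta)m_1-\eta m_2=\{(1-\eta)\zeta_1+\eta\zeta_2\}\beta+\omega(\zeta_1^2-\zeta_2^2).
\]
This equals $\psi_\tau(\beta)$ for a specialist and $\psi_\tau(\beta)+\tau\Lambda(\beta)$ for a generalist, which proves \eqref{eq:d}. Finally, \eqref{eq:e} follows from $E_k=\lambda_k^2\E\zeta_k^2$ and
\[
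\P(\zeta_1=1)=\P(\zeta_3=\gamma)=\tfrac12(1+A+G),\qquad \P(\zeta_2=1)=\P(\zeta_4=\gamma)=\tfrac12(1+A-G).\qedhere
\]
\end{proof}

We will need the following facts about the polygon.

\begin{lemm}\label{lem:polygon}
On $\cP$ we have $N>0$ and $|A|<1/2$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Every vertex satisfies $|H|=\gamma N$, except for the vertices $(0,\pm1)$ in (T) when $\gamma>1-2\eta$. At every vertex with $|H|=\gamma N$, we have $b(V)=-(1-\gamma)\omega G$.
\item In (T), some vertex has $|b(V)|\ge b_*$. In (F), $\max_V|b(V)|=(1-\gamma)\omega/2$.
\item If $\gamma>0$, every vertex has $|b(V)|\ge\gamma(1-\gamma)\omega/(2+2\gamma)$.
\end{enumerate}
\end{lemm}
\begin{proof}
If $N=0$ at a point of $\cP$, then $G=H=0$, so $A=0$ and $N=1$, a contradiction. Next,
\[
(1+\gamma)|A|\le|H|+(1-2\eta)|G|<(1+\gamma)N\le(1+\gamma)(1-|A|),
\]
so $|A|<1/2$. Put $G_*=(1+\gamma)/(2-2\eta)$. Then $b_*=(1-\gamma)\omega G_*$, and $G_*-1$ has the sign of $\gamma-(1-2\eta)$.

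(a) Near a point of $\cP$ with $|H|<\gamma N$, the polygon is defined by $|G|\le N$ alone. In (F) this reads $|G|\le1/2$, because $|A|<1/2$, and a strip has no vertices. In (T) it reads $|A|+|G|\le1$, whose only vertices with $|A|<1/2$ are $(0,\pm1)$. At these points $|H|=1-2\eta$ and $N=1$. If $\gamma=1-2\eta$, then $G_*=1$ and the two formulas for $b(0,\pm1)$ agree.

(b) In (T), if $\gamma>1-2\eta$ then $(0,1)$ is a vertex. Otherwise the point $(1-G_*,G_*)$ has $N=G_*$ and $H=-\gamma G_*$. It lies in $\cP$, so some vertex has $G\ge G_*$. In (F), $|G|\le1/2$ on $\cP$, and the point with $G=1/2$ and $H=0$ lies in $\cP$.

(c) If $|G|=N$, then $|G|\ge1/2$ and $|b(V)|\ge(1-\gamma)\omega/2$. If $|G|<N$, then $|H|=\gamma N>0$ by (a). Near $V$, the polygon is then defined by one of the inequalities $\pm H\le\gamma N$. Hence $N$ is not affine near $V$, which means $A=0$ in (T) and $|A|=|G|$ in (F). In both cases $\gamma(1-|G|)\le\gamma N=|H|\le(2+\gamma)|G|$, so $|G|\ge\gamma/(2+2\gamma)$.
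\end{proof}

\subsection{Comparison and rounding}

A \emph{comparison profile} is an optimal profile that does not depend on $n$, has at most six atoms, and in (F) satisfies $\P(\tau=1)=1/2$.

\begin{lemm}\label{lem:construct}
For every $(A,G)\in\cP$ and $\rho\in(0,1)$, there is a comparison profile with coordinates $\rho(A,G)$.
\end{lemm}
\begin{proof}
With $N=N(A,G)$, take
\[
G_\pm=\tfrac\rho2(N\pm G)\ge0,\qquad S_\pm=\tfrac12(1-\rho N\pm\rho A)>0 .
\]
Use one generalist atom for each sign, with $\tau t=-H(A,G)/N\in[-\gamma,\gamma]$. Split each of $S_+$ and $S_-$ into an atom with $\tau=1$ and an atom with $\tau=-1$. In (T), split evenly. In (F) we have $G_\pm<1/2$, and we split in the ratio $(\frac12-G_+):(\frac12-G_-)$, so that $\P(\tau=1)=1/2$.

The right side of \eqref{eq:c} vanishes for this profile. Together with \eqref{eq:a}, this gives $M_1+M_2=M_3+M_4=2$, whatever admissible values of $\beta$ the specialists have. Let $B_\pm$ be the contribution to $\E\beta$ of the two atoms counted in $S_\pm$. One of these atoms is a clean specialist and the other is a noisy specialist. So $B_+$ and $B_-$ can be given any real values, with all four values of $\beta$ in the interior of $\cB$. Now $(M_1,M_3)$ equals $(B_++\gamma B_-,\ \gamma B_++B_-)$ plus a constant vector. Since $\gamma<1$, we can arrange $M_1=M_3=1$.
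\end{proof}

\begin{lemm}\label{lem:compare}
Let $\nu$ be a comparison profile. For large $n$ a maximum margin network exists. Its profile satisfies $\cC\le2\omega+o(1)$ and
\begin{equation}\label{eq:compare}
\kappa\E\beta^2+\sum_k(\hat\pi_k-\pi_k)E_k\le\kappa\E_\nu\beta^2+\sum_k(\hat\pi_k-\pi_k)E_k(\nu)+O(\eps)+o(\kappa+\delta).
\end{equation}
\end{lemm}
\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
(1-\eps)\hat\cC\le2\omega+\kappa\E_\nu\beta^2+\sum_k(\hat\pi_k-\pi_k)E_k(\nu)+o(\kappa+\delta).
\end{equation}
In (T), $\nu$ is realizable and this is \eqref{eq:upper}.

In (F), let $\nu_0$ be the profile built in Lemma~\ref{lem:construct} for $(A,G)=(0,0)$ and $\rho=1/2$. Its six atoms have positive mass. Since $\gamma>0$, they all have $\beta$ in the interior of $\cB$. Fix $h\in(0,1)$ and consider the mixture $\nu_h=(1-h)\nu+h\nu_0$. Because $m\to\infty$ and $q_+\to1/2$, we can make it realizable by changing its masses by $o(1)$. The result is pure, so it has $M_k=1+o(1)$ and $\sum_kM_k=4$.

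Moving the value of $\beta$ of one atom moves $(M_k)_k$ in the direction $(\sigma_k\zeta_k)_k$. The atoms of $\nu_0$ provide the directions
\[
(1,-1,\gamma,-\gamma),\qquad(\gamma,-\gamma,1,-1),\qquad(1,-\gamma,\gamma,-1),
\]
which span the vectors with zero sum. Moves of size $o(1)$ therefore restore $M_k=1$ for all $k$. We obtain realizable optimal profiles whose second moments converge to those of $\nu_h$. They have $\sum_k\pi_kE_k=2\omega$ exactly. Hence \eqref{eq:upper} gives \eqref{eq:claim} for $\nu_h$. Letting $h\to0$ gives it for $\nu$.

The lemma follows from \eqref{eq:claim} and \eqref{eq:lower}, since the profile of $\hat f$ has $\sum_k\pi_kE_k\ge2\omega$ by Lemma~\ref{lem:sos}.
\end{proof}

\begin{lemm}\label{lem:round}
The profile of $\hat f$ has $E_k=O(1)$. On the same probability space there is a pure profile $(\tau,\beta',\bs c')$ such that $\E|\beta-\beta'|+\E\|\bs c-\bs c'\|^2\to0$. It satisfies $M_k'\to1$ and $E_k'-E_k\to0$.
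\end{lemm}
\begin{proof}
From $\cC\le2\omega+o(1)$ and $\delta\to0$, we get $E_k=O(1)$ and $\sum_k\pi_kE_k\le2\omega+o(1)$. All terms on the right side of Lemma~\ref{lem:sos} are nonnegative, so each of them tends to zero.

At a point that is not idle, let $\beta'$ be the nearest point to $\beta$ in the interval of its type. At an idle point, let $\beta'=0$. Let $\bs c'$ be determined by $(\tau,\beta')$. By mirror symmetry it is enough to consider $\tau=1$. The possible violations of the intervals are the positive parts of
\begin{align*}
\lambda_2-\beta&=v_2-(c_2-\lambda_2)&&\text{(clean specialist)},\\
\beta+\lambda_1&=v_3-(c_3-\lambda_3)&&\text{(noisy specialist)},\\
\beta-\gamma\lambda_2&=-v_2+(c_2-\gamma\lambda_2)&&\text{(generalist)},\\
-\gamma\lambda_1-\beta&=-v_3+(c_3-\gamma\lambda_3)&&\text{(generalist)}.
\end{align*}
By \eqref{eq:D}, at a point that is not idle we have
\[
|\beta-\beta'|\le\sum_k\Big\{\frac{D_k}{1-\gamma}+|c_k-\lambda_k\zeta_k|\Big\},\qquad c_k'=\lambda_k\zeta_k .
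\]
At an idle point $c_4<\beta<-c_1$, so $|\beta|\le\|\bs c\|$. Also
\[
\E[\|\bs c\|^2;\mathrm{idle}]\le2\E\sum_k(c_k-\lambda_k\zeta_k)^2+O(\P(\mathrm{idle}))\to0,
\]
and $\bs c'$ is bounded. This proves the approximation. The last two claims follow because $M_k\to1$ and $\psi_{\pm1}$ are Lipschitz.
\end{proof}

From now on, $\cG$, $t$, $G_\pm$ and the coordinates $(A_n,G_n)$ refer to this pure profile.

\subsection{Proof of \eqref{eq:centers} and of parts (i) and (ii)}

We have $\hat f(\bs\mu)=\E\psi_\tau(\beta)$ and $-\hat f(-\bs\mu)=\E\psi_{-\tau}(\beta)$. Hence
\begin{equation}\label{eq:oddeven}
\hat f(\bs\mu)-\hat f(-\bs\mu)=(1+\gamma)\E\beta,\qquad 2\hat b=(1-\gamma)\,\E\big[\tau\,|\beta|\big].
\end{equation}
By Lemma~\ref{lem:round} and \eqref{eq:b}, $\E\beta\to\bar\beta:=2(1-2\eta)/(1+\gamma)$. This proves \eqref{eq:centers}.

\begin{proof}[Proof of (i)]
Since $0\le c_1'\le\lambda_1$, we have $\hat f(\bs\mu)\ge M_1'-\lambda_1-o(1)=1-\eta L-o(1)$. The same bound holds for $-\hat f(-\bs\mu)$, using $M_3'$. By \eqref{eq:centers}, $|\hat b|\le\eta L-2\eta+o(1)=b_*+o(1)$.
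\end{proof}

\begin{proof}[Proof of (ii)]
Note that $0<\bar\beta<\lambda_2$. If $\bar\beta\le\gamma\lambda_2$, put $\beta_1=\beta_2=\bar\beta$. Otherwise put $\beta_1=\gamma\lambda_2$ and $\beta_2=\lambda_2$. In both cases $Q(\beta)=(\beta-\beta_1)(\beta-\beta_2)$ is nonnegative on $\cB$.

Let $\nu$ be the pure profile in which $\beta\in\{\beta_1,\beta_2\}$ has mean $\bar\beta$, and $\tau$ is uniform and independent of $\beta$. By mirror symmetry it has $M_1=M_3$ and $M_2=M_4$. By \eqref{eq:a} and \eqref{eq:b}, it is a comparison profile. Dividing \eqref{eq:compare} by $\kappa$ gives
\[
\E\beta^2\le\E_\nu\beta^2+o(1).
\]
So $\beta$ and $\beta'$ are uniformly integrable. Every subsequence has a further subsequence along which $(\tau,\beta)$ and $(\tau,\beta')$ converge in law to a common limit on $\{\pm1\}\times\cB$. The functions $m_k$ from the proof of Lemma~\ref{lem:ident} are continuous on this set and grow at most linearly. The limit is therefore an optimal profile. It has $\E\beta=\bar\beta$, and $\E\beta^2\le\E_\nu\beta^2$ by Fatou's lemma. Thus $\E Q(\beta)\le\E_\nu Q(\beta)=0$, so $\beta\in\{\beta_1,\beta_2\}$ almost surely in the limit.

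At these values, $(m_1-m_3,\ m_2-m_4)$ equals $(1-\gamma)\tau$ times
\[
\big(\beta_1+(1+\gamma)\lambda_1,\ \beta_1-(1+\gamma)\lambda_2\big)\ \text{ if }\beta=\beta_1,\qquad
\big(\lambda_2+(1+\gamma)\lambda_1,\ \gamma\lambda_2\big)\ \text{ if }\beta=\lambda_2 .
\]
Both vectors have a positive first entry. The second entry is negative in one and nonnegative in the other, so they are linearly independent. Since $M_1=M_3$ and $M_2=M_4$, the limit has $\E[\tau;\beta=\beta_1]=\E[\tau;\beta=\beta_2]=0$. By \eqref{eq:oddeven}, $\hat b\to0$.
\end{proof}

\subsection{Proof of part (iii)}

We have $|G_n|\le\P(\cG)\le1-|A_n|$. In (F) we also have $G_\pm\le\frac12+o(1)$, so
\[
\P(\cG)=2\max\{G_+,G_-\}-|G_n|\le1-|G_n|+o(1).
\]
In both settings, therefore, $|G_n|\le\P(\cG)\le N(A_n,G_n)+o(1)$. By \eqref{eq:c},
\begin{equation}\label{eq:chain}
|H(A_n,G_n)|-o(1)\le\E[|t|;\cG]\le\gamma\P(\cG)\le\gamma N(A_n,G_n)+o(1).
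\end{equation}
So every limit point of $(A_n,G_n)$ lies in $\cP$.

Apply \eqref{eq:compare} to a comparison profile with coordinates $\rho V$, and divide by $\delta$. By Lemma~\ref{lem:round} and \eqref{eq:e},
\[
\limsup_n\ \ell_{\bs d}(A_n,G_n)\le\rho\,\ell_{\bs d}(V)\qquad\text{for every }\rho\in(0,1).
\]
Since $V$ is the unique minimizer, $(A_n,G_n)\to V$. By \eqref{eq:centers} and \eqref{eq:d},
\begin{equation}\label{eq:bhat}
\hat b=-\E[\tau\Lambda(\beta');\cG]+o(1).
\end{equation}

\medskip\noindent\textbf{Case $|H(V)|=\gamma N(V)$.}
Then \eqref{eq:chain} gives $\E[\gamma-|t|;\cG]\to0$. The function $\Lambda$ is Lipschitz and equals $(1-\gamma)\omega$ where $|t|=\gamma$. Hence $\hat b=-(1-\gamma)\omega G_n+o(1)\to b(V)$.

\medskip\noindent\textbf{Case $|H(V)|<\gamma N(V)$.}
By Lemma~\ref{lem:polygon}(a) we are in (T), with $\gamma>1-2\eta$ and $V=(0,\pm1)$. So $m\ge n+2$ and $\sqrt n\,\eps\to0$. By mirror symmetry we may take $V=(0,1)$, and then $G_+\to1$. We use exact optimality to show that almost all neurons coincide.

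\emph{Step 1: each neuron minimizes a Lagrangian.}
Let $\mathcal S\subset\R^{n+1}$ be the convex hull of the vectors
\[
\big(R\|\bs\theta\|^2,\ (\psi_{\tau y_i}(\langle\bs\theta,y_i\bs x_i\rangle))_{i\le n}\big),\qquad\tau=\pm1,\ \ \bs\theta\in\R^p .
\]
By Carath\'eodory's theorem, each point of $\mathcal S$ comes from a network of width $n+2\le m$. So $\hat f$ minimizes the first coordinate over $\mathcal S$, subject to the other coordinates being at least one. Doubling $\hat W$ gives a strictly feasible point. By Lagrange duality, there are $\chi_1,\dots,\chi_n\ge0$ such that $\hat f$ minimizes the mean of
\[
\Phi(\tau,\bs\theta)=R\|\bs\theta\|^2-2\sum_i\chi_i\,\psi_{\tau y_i}(\langle\bs\theta,y_i\bs x_i\rangle)
\]
over all finitely supported laws. Hence every neuron of $\hat f$ with $a_j\ne0$ is a global minimizer of $\Phi$.

Before normalization, a solution of (T) has $|a_j|=\|\bs w_j\|$, since each neuron can be rescaled separately. All these neurons therefore have the same norm, and $R\|\bs\theta\|^2=n\hat\cC=O(n)$.

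\emph{Step 2: varying one preactivation.}
For $i\le n$, let $\bs u_i=R^{-1/2}y_iU^\top\Gamma^{-1}\bs e_i$, where $\bs e_i$ is the $i$-th coordinate vector. Then $\langle\bs u_i,y_l\bs x_l\rangle$ equals $1$ for $l=i$ and $0$ otherwise. Also $r_i:=R\|\bs u_i\|^2=(\Gamma^{-1})_{ii}=1+O(\eps)$. Put $\tilde\chi_i=\chi_i/r_i$. Restricting $\Phi$ to the line through $\bs\theta$ in the direction $\bs u_i$ shows that $h_i:=\langle\bs\theta,y_i\bs x_i\rangle$ minimizes
\begin{equation}\label{eq:prox}
h\mapsto(h-\tilde h_i)^2-2\tilde\chi_i\psi_{\tau y_i}(h),\qquad\text{where }\tilde h_i=h_i-R\langle\bs\theta,\bs u_i\rangle/r_i .
\end{equation}
The vector $y_i\bs z_i-R\bs u_i/r_i=\sqrt R\,y_iU^\top(I_{n+1}-\Gamma^{-1}/r_i)\bs e_i$ has norm $O(\eps\sqrt R)$. So for $i\in I_k$,
\[
\tilde h_i=\sigma_k\beta+O(\sqrt n\,\eps)=\sigma_k\beta+o(1),
\]
uniformly over $i$ and over the neurons.

We draw two conclusions from \eqref{eq:prox}. First, $h_i\le\tilde h_i+\tilde\chi_i$, because $\psi_{\pm1}$ are $1$-Lipschitz. Second, if $\tau y_i=1$, then \eqref{eq:prox} is the minimum of two parabolas. Their least values are $-2\tilde\chi_i\tilde h_i-\tilde\chi_i^2$ and $-2\gamma\tilde\chi_i\tilde h_i-\gamma^2\tilde\chi_i^2$. Comparing them gives
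\begin{equation}\label{eq:active}
\tau y_i=1,\quad\tilde\chi_i>0,\quad\tilde h_i>-\tfrac{1+\gamma}2\tilde\chi_i\qquad\Longrightarrow\qquad h_i=\tilde h_i+\tilde\chi_i>0 .
\end{equation}

\emph{Step 3: almost all neurons coincide.}
Let $k\in\{1,4\}$ and $i\in I_k$. Feasibility and the first conclusion give
\[
1\le\E\psi_\tau(\sigma_k\beta+\tilde\chi_i)+o(1).
\]
Since $G_+\to1$, we have $c_k'=\lambda_k$ with probability $1-o(1)$. Hence $\E\psi_\tau(\sigma_k\beta+\lambda_k)=M_k'+o(1)=1+o(1)$. The slopes of $\psi_{\pm1}$ are at least $\gamma>0$, so $\tilde\chi_i\ge\lambda_k-o(1)$ uniformly in $i$.

Fix $\gamma'$ with $\gamma<\gamma'<(1+\gamma)/2$. Let $\mathcal J$ be the set of neurons with $\tau=1$ and $-\gamma'\lambda_1\le\beta\le\gamma'\lambda_2$. By Lemma~\ref{lem:round}, $\P(\mathcal J)\to1$. By \eqref{eq:active}, for large $n$ every neuron in $\mathcal J$ lies in the convex set
\[
\{\bs\theta:\ \langle\bs\theta,\bs x_i\rangle>0\text{ whenever }y_i=1\}.
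\]
On this set $\Phi(1,\cdot)$ is strictly convex, because the terms with $y_i=1$ are linear and $\psi_{-1}$ is concave. Hence all neurons in $\mathcal J$ have the same $\bs\theta$.

It follows that $\beta'$ differs from a constant, depending on $n$, by a quantity that tends to zero in probability. By \eqref{eq:c}, $\E[\tau t;\cG]\to-H(0,1)=1-2\eta$. Therefore $\beta'\to(1+\gamma)(1-2\eta)L/2$ in probability. At this point $\Lambda=(1-\gamma^2)\eta L/2=b_*$. By \eqref{eq:bhat}, $\hat b\to-b_*=b(0,1)$. This completes the proof of Theorem~\ref{thm:offset}.\qed

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

We localize an argument that \citet{JT19} gave for linear classifiers. Norms and inner products of matrices are Frobenius. Write $F_i(W)=y_if(\bs x_i)$, and let $\nabla F_i(W)$ be the matrix with columns $a_jy_i\phi'(\langle\bs w_j,\bs x_i\rangle)\bs x_i$. Then $\langle\nabla F_i(W),W\rangle=F_i(W)$ and $\|\nabla F_i(W)\|\le X:=\max_l\|\bs x_l\|$.

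Let $\bar W=\hat W/\|\hat W\|$ and $\rho=1/\|\hat W\|$. By optimality and homogeneity, $\min_iF_i(W)\le\rho\|W\|$ for every $W$. Choose $r>0$ so small that every $W$ in the cone
\[
\mathcal K=\{W\ne0:\ \|W\|\le(1+r)\langle W,\bar W\rangle\}
\]
has two properties. First, $\min_iF_i(W)\ge\rho\|W\|/2$. Second, each preactivation that is nonzero at $\bar W$ has the same sign at $W$. The second property gives
\[
\langle\nabla F_i(W),\bar W\rangle=F_i(\bar W)\ge\rho\qquad(W\in\mathcal K).
\]

Put $P_t=\langle W^{(t)},\bar W\rangle$, $Q_t=\|W^{(t)}\|-P_t$, $l_t=\alpha\mathcal L(W^{(t)})$ and $C=(\log n+X^2/2)/\rho$. Initialize in the nonempty open set where
\[
Q_0<rP_0,\qquad P_0>C/r,\qquad \alpha ne^{-\rho P_0/2}<1 .
\]
Suppose that $W^{(t)}\in\mathcal K$ and $P_t\ge P_0$. Then $l_t\le1$. The step is $\Delta=l_t\sum_ip_i\nabla F_i(W^{(t)})$, where $p_i=e^{-F_i(W^{(t)})}/\mathcal L(W^{(t)})$. Hence $P_{t+1}-P_t\ge\rho l_t$. At $W^{(t)}$ we also have
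\[
\sum_ip_iF_i=-\log\mathcal L-\sum_ip_i\log p_i\le\min_iF_i+\log n,
\]
so $\langle\Delta,W^{(t)}\rangle\le l_t(\rho\|W^{(t)}\|+\log n)$. Using $\|W+\Delta\|\le\|W\|+(2\langle\Delta,W\rangle+\|\Delta\|^2)/(2\|W\|)$, we obtain
\begin{equation}\label{eq:Q}
Q_{t+1}-Q_t\le\frac{l_t(\log n+X^2/2)}{\|W^{(t)}\|}\le\frac{C}{P_t}(P_{t+1}-P_t)\le r(P_{t+1}-P_t).
\end{equation}
By induction, $W^{(t)}\in\mathcal K$ for all $t$ and $P_t$ increases. If $P_t$ were bounded, then $W^{(t)}$ would be bounded and $l_t$ would be bounded away from zero. This contradicts $P_{t+1}-P_t\ge\rho l_t$. So $P_t\to\infty$, and $\mathcal L(W^{(t)})\le ne^{-\rho P_t/2}\to0$. Since $C/P_t\to0$, summing \eqref{eq:Q} gives $Q_t=o(P_t)$. This is convergence in direction to $\bar W$.\qed

\section{Proofs of Theorems~\ref{thm:error}, \ref{thm:main} and \ref{thm:tilt}}\label{app:prob}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
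Normalize $\|\bs a\|=1$. Since $2\omega\le2$, \eqref{eq:claim} gives $\|\hat W\|_F^2\le3n/R$ for large $n$. For a test point,
\[
|\hat f(\bs x)-\hat f(s\bs\mu)|\le\sum_j|a_j|\,|\langle\bs w_j,\bs z\rangle|,\qquad\sum_j|a_j|\|\bs w_j\|\le\|\hat W\|_F .
\]
By the triangle inequality, the first sum has $L^2$ norm at most $\|\E\bs z\bs z^\top\|^{1/2}\|\hat W\|_F$ and $\psi_2$ norm at most $\|\bs z\|_{\psi_2}\|\hat W\|_F$. Markov's inequality gives
\[
\P(|\hat f(\bs x)-\hat f(s\bs\mu)|\ge u)\le\mathcal R(u).
\]
By \eqref{eq:centers}, for large $n$ and both values of $s$, we have $s\hat f(s\bs\mu)\ge u$ in case (i), and $\mathrm{sign}(\hat b)\hat f(s\bs\mu)\ge u$ in case (ii).
\end{proof}

\begin{lemm}\label{lem:conc}
Under (sG) or (PM), with $R=\Tr(\Sigma)$ and $e_n\to0$, we have $\eps=O_\P(e_n)$.
\end{lemm}
\begin{proof}
Let $Z$ have rows $\bs z_1,\dots,\bs z_n$. Then
\[
\eps\le\frac{\|ZZ^\top-RI_n\|}{R}+\frac{\|Z\bs\mu\|}{\sqrt R\,\|\bs\mu\|}.
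\]
The second term is $O_\P(\sqrt{n/r(\Sigma)})$, because $\E\|Z\bs\mu\|^2\le n\|\Sigma\|\|\bs\mu\|^2$. Under (sG),
\[
\|ZZ^\top-RI_n\|=O_\P(\sqrt n\|\Sigma\|_F+n\|\Sigma\|).
\]
This bound is proved in \citet{HVZ} and restated in \citet[Appendix~D]{Hashimoto}. Under (PM), every entry of $ZZ^\top-RI_n$ has mean zero and variance at most $(K+2)\|\Sigma\|_F^2$. Its Frobenius norm is therefore $O_\P(n\|\Sigma\|_F)$. In both cases we conclude with $\|\Sigma\|_F\le R/\sqrt{r(\Sigma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R=\Tr(\Sigma)$. Then $\kappa\to0$, $\eps=O_\P(e_n)$ and $\delta=O_\P(n^{-1/2})$. For fixed $u$, the quantity $\mathcal R(u)$ tends to zero and obeys the stated error bounds. Under (sG) this uses $\|\bs z\|_{\psi_2}=O(K\|\Sigma\|^{1/2})$.

Theorems~\ref{thm:offset} and \ref{thm:error} apply to every sequence of samples and of maximum margin networks. Their conclusions are therefore uniform over all samples that obey given deterministic bounds on $\eps$ and $\delta$, and over all their maximum margin networks. We choose such bounds so that they hold with probability $1-o(1)$.

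Part (i) follows from Theorem~\ref{thm:offset}(i), since $b_*<1-2\eta$ exactly when $\eta<(1+\gamma^2)/4$. In part (ii) we have $\kappa\gg n^{-1/2}\gg e_n$, so Theorem~\ref{thm:offset}(ii) applies.

In part (iii), $\kappa+e_n\ll n^{-1/2}$. By the central limit theorem, $\bs d_n=\sqrt n(\hat{\bs\pi}-\bs\pi)$ converges in law to a centered Gaussian vector $\bs d$. The variables $d_1-d_3$ and $d_2-d_4$ are independent, with variances $1-\eta$ and $\eta$. So $\ell_{\bs d}$ has the law of a positive multiple of \eqref{eq:gauss}. Its gradient has a positive density on the plane. Hence its minimizer on $\cP$ is almost surely unique, and every vertex is the minimizer with positive probability.

Let $\mathcal O$ be the open set of vectors $\bs d$ for which $\ell_{\bs d}$ has a unique minimizer $V(\bs d)$. The map $V(\cdot)$ is locally constant on $\mathcal O$, and $\bs 0\notin\mathcal O$. Fix a compact subset of $\mathcal O$. Along any sequence of samples with $\bs d_n$ in this subset and $\sqrt n\,\eps\to0$, Theorem~\ref{thm:offset}(iii) applies to every subsequence on which $\bs d_n$ converges. It gives $\hat b-b(V(\bs d_n))\to0$. The subset can be chosen to contain $\bs d_n$ with probability arbitrarily close to one for large $n$. Thus
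\begin{equation}\label{eq:inprob}
\hat b-b(V(\bs d_n))\to0\quad\text{in probability, uniformly over maximum margin networks.}
\end{equation}
In particular, $\hat b$ converges in law to $b(V_\infty)$.

In (T), statement (a) is part (i). If $\eta>\eta^*$, then $b_*>1-2\eta$, so $P^*>0$ by Lemma~\ref{lem:polygon}(b). In (F), the same lemma gives $\max_V|b(V)|=2\bar\gamma\eta(1-\eta)$. This is less than $1-2\eta$ for $\eta<\eta^*$ and greater than $1-2\eta$ for $\eta>\eta^*$. There are finitely many vertices, so \eqref{eq:inprob} and Theorem~\ref{thm:error} give (a) and the first claim of (b).

If $\gamma>0$, the lower bound in Lemma~\ref{lem:polygon}(c) stays bounded away from zero as $\eta\to1/2$. So $P^*=1$ for $\eta$ close to $1/2$. If $\gamma=0$, then $\cP$ is the segment
\begin{equation}\label{eq:segment}
A=(1-2\eta)G,\qquad|G|\le\frac1{2(1-\eta)} .
\end{equation}
Both endpoints have $|b(V)|=2\eta$, which exceeds $1-2\eta$ when $\eta>1/4$.
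\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
On the segment \eqref{eq:segment},
\begin{equation}\label{eq:ellrelu}
\ell_{\bs d}(A,G)=-2\eta(1-\eta)\,G\,\{(1-\eta)(d_2-d_4)-\eta(d_1-d_3)\}.
\end{equation}
The difference of the empirical flip rates of the two clusters is
\[
\frac{\hat\pi_2}{\hat\pi_1+\hat\pi_2}-\frac{\hat\pi_4}{\hat\pi_3+\hat\pi_4}
=2\{(1-\eta)(\hat\pi_2-\hat\pi_4)-\eta(\hat\pi_1-\hat\pi_3)\}+O_\P(n^{-1}).
\]
After multiplication by $\sqrt n$, the main term has a nondegenerate Gaussian limit. So with probability $1-o(1)$, the coordinate $G$ of $V(\bs d_n)$ has sign $\hat s$, and $b(V(\bs d_n))=-2\eta\hat s$. The claims follow from \eqref{eq:inprob}, \eqref{eq:centers} and Theorem~\ref{thm:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
In the modified model, $\hat{\bs\pi}-\bs\pi=h_n\bs d+O_\P(n^{-1/2})$ with $\bs d=\frac12(-1,1,1,-1)$. Lemma~\ref{lem:conc} is unaffected. Hence $\delta\to0$, $(\eps+\kappa)/\delta\to0$ and $(\hat{\bs\pi}-\bs\pi)/\delta\to\bs d$ in probability. By \eqref{eq:ellrelu}, $\ell_{\bs d}=-2\eta(1-\eta)G$ on $\cP$. Its unique minimizer is the endpoint with $G>0$. Theorem~\ref{thm:offset}(iii) gives $\hat b\to-2\eta$, and the claims follow from \eqref{eq:centers} and Theorem~\ref{thm:error}.
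\end{proof}

\end{document}
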